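# The price of combining two LMI regions when learning controllers from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data from an unknown linear system, affected by a disturbance of bounded energy, are used to confine the closed-loop eigenvalues to the intersection of two regions. Each region is a vertical halfplane or a disk centered on the real axis, and their boundaries cross at an angle $\omega$. Suppose that the linear matrix inequality (LMI) of Bisoffi, De Persis and Tesi is feasible for each region alone at noise-to-signal ratio $\sigma$. We prove that the two LMIs have a common solution at ratio $\sigma^{1+\pi/\omega}$, up to a constant and a power of $\log(1/\sigma)$, whatever the dimensions. No method for designing linear time-invariant controllers has a better worst-case exponent. For every $\varepsilon>0$ and small $\sigma$, we construct single-input data that satisfy the hypothesis and on which all such controllers, of any order, fail at ratio $\sigma^{1+\pi/\omega-\varepsilon}$. These data arise from one experiment in continuous time, or from several one-step experiments in discrete time. We also find the exact exponents when the two regions tolerate different noise levels.

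## I. Introduction

A transient specification usually has several parts, such as a minimum convergence rate and a maximum natural frequency. Each part confines the closed-loop eigenvalues to a so-called LMI region [2]. With an exact model, compatible parts can be combined freely. If each of two overlapping regions is attainable by state feedback, so is their intersection, because only the uncontrollable eigenvalues matter.

With noisy data, one controller must serve every system consistent with the measurements. Bisoffi, De Persis and Tesi [1] gave LMIs for this task. For a halfplane or a disk, their LMI characterizes the existence of a gain with a common Lyapunov-like matrix. For an intersection, they impose the individual LMIs together. In their continuous-time example, the design based on two disks tolerates the least noise of all the designs compared. How much noise tolerance can be lost by combining two regions, and could a better method avoid the loss?

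We answer both questions for halfplanes and disks whose boundaries cross at an angle $\omega$. If the two LMIs separately tolerate noise-to-signal ratios $\sigma_1\le\sigma_2$, the worst-case joint tolerance is, up to lower-order factors,

$$
\sigma_1^{\kappa_1}\sigma_2^{\kappa_2},\qquad 
\kappa_1:=\frac{\pi^2}{\omega(2\pi-\omega)},\qquad 
\kappa_2:=1+\frac{\pi}{\omega}-\kappa_1. \tag{1}
$$

Theorem 1 shows that the program of [1] attains (1), with no dependence on the numbers of states, inputs and samples. Theorem 2 shows, for $\sigma_2=\sigma_1^\nu$ and any $\nu\in(0,1]$, that no linear time-invariant (LTI) controller does better in the worst case. Richer multipliers, parameter-dependent Lyapunov matrices and dynamic feedback therefore cannot improve the exponents.

The closest works besides [1] are [3], on robust pole placement with a model, and [4], on its data-driven version. They give design conditions, but we know of no earlier law relating the joint tolerance to the individual ones. The lower bounds in [5], [6] use chains of subsystems, as we do, to show that stabilization alone can be exponentially hard in the dimension. Our example must also keep each separate specification far easier than their combination.

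The proofs rely on the pencil $zX_0-X_1$ of the data-driven Hautus test [7], whose right inverses are closed-loop responses as in [8]. Combining specifications then becomes a quantitative matrix version of localization in the corona problem [9]. Pointwise bounds on right inverses admit no dimension-free global counterpart [10], whereas analytic right inverses on our two overlapping domains do. We borrow the idea of Schwarz's alternating method, Vitushkin's localization operator [11] and the omitted-value view of gain margins [12].

***Structure:*** Section II recalls the LMIs of [1], and Section III states the problem. The guarantee is in Section IV and the matching example in Section V. Section VI evaluates the exponents.

***Notation:*** $\mathrm j$ is the imaginary unit, $\hat{\mathbb C}:=\mathbb C\cup\{\infty\}$ and $\operatorname{He}M:=M+M^*$. The spectral norm is $\|\cdot\|$, its supremum over a set $E$ is $\|\cdot\|_E$, and $\dagger$ denotes the pseudoinverse. Unless stated otherwise, $C$ is a positive constant that depends only on the two regions and may change between occurrences.

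## II. Review of data-based conditions for LMI regions

Consider $x^\circ=A_\star x+B_\star u+d$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, where $x^\circ$ is the derivative or the next state. The matrices $X_0,U_0,X_1$ collect $T$ samples of $x,u,x^\circ$.

**Assumption 1.** The matrix $W:=\left[\begin{smallmatrix}X_0\\U_0\end{smallmatrix}\right]$ has full row rank, and $\|X_0\|,\|X_1\|\le1$.

The systems consistent with the energy bound $DD^\top\preceq\sigma^2I$ on the disturbance samples form the set

$$
\mathcal C(\sigma):=\{(A,B):\|X_1-AX_0-BU_0\|\le\sigma\}.
$$

A change of state coordinates brings any positive definite energy bound to this form and normalizes the data. Thus $\sigma$ is a noise-to-signal ratio. Set

$$
\hat X_1:=X_1W^\dagger W,\qquad R:=X_1-\hat X_1,\qquad \mathbf Q:=\sigma^2I-RR^\top .
$$

Then $\mathcal C(\sigma)\ne\emptyset$ if and only if $\|R\|\le\sigma$.

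We consider two regions $\mathcal S_1,\mathcal S_2$, each of one of the following types with $c\in\mathbb R$. The last column defines a form $\Phi_i$ on any inner product space.

| $\mathcal S_i$ | $\alpha_i$ | $\eta_i$ | $\gamma_i$ | $\Phi_i(g,f)$ |
|---|---|---|---|---|
| $\lvert z-c\rvert<r$ | $\left[\begin{smallmatrix}-r&c\\c&-r\end{smallmatrix}\right]$ | $(0,-1)^\top$ | $(1,0)^\top$ | $r^{-1}\lvert g-cf\rvert^2-r\lvert f\rvert^2$ |
| $\pm(\operatorname{Re}z-c)<0$ | $\mp2c$ | $\pm1$ | $1$ | $\pm2\operatorname{Re}\langle g-cf,f\rangle$ |

We have $\Phi_i(zf,f)=\phi_i(z)|f|^2$, where $\phi_i$ is negative exactly on $\mathcal S_i$. Let $\mathsf L_i(\sigma)$ denote the following LMI in $P\succ0$ and $Y$:

$$
\begin{bmatrix}
\eta_i\eta_i^\top\otimes\mathbf Q+\alpha_i\otimes P+\operatorname{He}\left\{\eta_i\gamma_i^\top\otimes X_1W^\dagger\left[\begin{smallmatrix}P\\Y\end{smallmatrix}\right]\right\}&\star\\
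\gamma_i^\top\otimes\left[\begin{smallmatrix}P\\Y\end{smallmatrix}\right]&-WW^\top
\end{bmatrix}\prec0. \tag{2}
$$

**Fact 1** ([1, Thm. 2]). Let Assumption 1 hold and $\mathcal C(\sigma)\neq\emptyset$. If $(P,Y)$ solves $\mathsf L_i(\sigma)$ and $K=YP^{-1}$, then $A+BK$ has its eigenvalues in $\mathcal S_i$ for all $(A,B)\in\mathcal C(\sigma)$.

The program in [1, Cor. 2] asks for a common solution of $\mathsf L_1(\sigma)$ and $\mathsf L_2(\sigma)$. We also need the bounded real lemma [13], after an affine change of $z$.

**Fact 2.** Let $\mathsf A$ have its eigenvalues in $\mathcal S_i$, and let $\sup_{z\notin\mathcal S_i}\|\mathsf C(zI-\mathsf A)^{-1}\mathsf B\|<\mu$. Then, for some inner product on the state space,

$$
\Phi_i(\mathsf Af+\mathsf Bd,f)\le\mu^2|d|^2-|\mathsf Cf|^2\qquad\forall f,d. \tag{3}
$$

Complex matrices are allowed: apply the real statement to their real forms, and average the resulting quadratic form over $f$ and $\mathrm jf$.

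## III. Combining two specifications

### A. Problem formulation

**Assumption 2.** The boundaries of $\mathcal S_1$ and $\mathcal S_2$ cross at two nonreal points $z_0,\bar z_0$.

At least one region is then a disk, and $\mathcal R:=\mathcal S_1\cap\mathcal S_2$ is bounded. Let $\omega\in(0,\pi)$ be its interior angle at the corners $z_0,\bar z_0$, and fix a real point $z_*\in\mathcal R$. Assumptions 1 and 2 stand throughout.

Given that $\mathsf L_1(\sigma_1)$ and $\mathsf L_2(\sigma_2)$ are separately feasible, we seek the largest $\sigma$ for which eigenvalues in $\mathcal R$ can be guaranteed on all of $\mathcal C(\sigma)$.

### B. Other forms of the conditions

Let $H:=W^\dagger\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$ with $K=YP^{-1}$, and let $A_K:=X_1H=\hat X_1H$. Note that $X_0H=I$. With $\mathbf Q$ replaced by $\mu^{-2}I$, (2) is equivalent to

$$
\Phi_i(A_Kx+d,x)<\mu^2|d|^2-|Hx|^2\qquad\forall(x,d)\ne0, \tag{4}
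$$

where $\Phi_i$ uses the inner product given by $P^{-1}$. To check this, take Schur complements in (2) and maximize over $d$ in (4). For a disk, both become $rP\succ\mu^{-2}I$ and

$$
(A_K-cI)^*(rP-\mu^{-2}I)^{-1}(A_K-cI)+H^*H\prec rP^{-1}.
$$

For a halfplane, both become $\pm\operatorname{He}\{P^{-1}(A_K-cI)\}+\mu^{-2}P^{-2}+H^*H\prec0$. The equivalence also holds for complex Hermitian $P$ and complex $Y$.

Define $F(z):=zX_0-\hat X_1$. A *response* is an analytic matrix function $G$ with $FG=I$ that vanishes at infinity.

**Lemma 1.** If $\mathsf L_i(\sigma_i)$ is feasible and $\|R\|\le\sigma_i/2$, there is a rational response $G_i$ with $\|G_i(z)\|\le4/\sigma_i$ whenever $\operatorname{dist}(z,\mathbb C\setminus\mathcal S_i)\le\sigma_i/4$.

*Proof.* Since $\mathbf Q\succeq\sigma_i^2I/4$, (4) holds with $\mu=2/\sigma_i$. For $z'\notin\mathcal S_i$, the choice $d=(z'I-A_K)x$ gives $|Hx|\le\mu|(z'I-A_K)x|$. Also $|x|=|X_0Hx|\le|Hx|$. Hence, for $|z-z'|\le\sigma_i/4$,

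$$
|x|\le|Hx|\le2\mu|(zI-A_K)x|.
$$

Take $G_i=H(zI-A_K)^{-1}$. ∎

The converse is a form of the classical reduction from dynamic to static state feedback [14].

**Lemma 2.** Let $\mathsf A,\mathsf B,\mathsf C$ be bounded operators, with a Hilbert state space, such that

$$
X_0\mathsf C\mathsf B=I,\qquad X_0\mathsf C\mathsf A=\hat X_1\mathsf C. \tag{5}
$$

If (3) holds for one or both indices $i$, then the corresponding LMIs $\mathsf L_i(\sigma)$ have a common solution for every $\sigma\le1/(2\mu)$. In particular, $\mathsf L_i(\sigma)$ is feasible for these $\sigma$ if some rational response satisfies $\|G\|_{\mathbb C\setminus\mathcal S_i}<\mu$.

*Proof.* The map $\Xi:=X_0\mathsf C$ is onto. Set $P:=\Xi\Xi^*$, $E:=\Xi^*P^{-1}$ and $K:=U_0\mathsf CE$. For the inner product $P^{-1}$ on $\mathbb C^n$, $E$ is an isometry with adjoint $\Xi$. Therefore $\Phi_i(\Xi g,x)\le\Phi_i(g,Ex)$ for all $g,x$.

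We have $H=W^\dagger W\mathsf CE$, so $|Hx|\le|\mathsf CEx|$. By (5), $g=\mathsf AEx+\mathsf Bd$ satisfies $\Xi g=A_Kx+d$. Thus (3) gives the nonstrict version of (4). Halving $P$ gives the strict version with $2\mu$ in place of $\mu$. Since $\mathbf Q\preceq(2\mu)^{-2}I$, (2) holds, and the real parts of $P,Y$ also solve it.

For the last claim, take a minimal realization of $G$. Then

$$
I=FG=X_0\mathsf C\mathsf B+(X_0\mathsf C\mathsf A-\hat X_1\mathsf C)(zI-\mathsf A)^{-1}\mathsf B .
$$

Controllability gives (5), and Fact 2 gives (3). ∎

### C. Strip coordinates

The map $(z-z_0)/(z-\bar z_0)$ sends both boundaries to lines through the origin. After labeling the corners and choosing an imaginary constant suitably,

$$
w(z):=\log\frac{z-z_0}{z-\bar z_0}+\text{const}
$$

maps $\hat{\mathbb C}\setminus\overline{\mathcal R}$ conformally onto the strip $|\operatorname{Im}w|<h:=\pi-\omega/2$. The exteriors of $\mathcal S_1$ and $\mathcal S_2$ become

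$$
-h<\operatorname{Im}w<\omega/2\qquad\text{and}\qquad-\omega/2<\operatorname{Im}w<h. \tag{6}
$$

Moreover $w(\bar z)=-\overline{w(z)}$.

For small $\tau>0$, moving both boundaries inward by $\tau$ gives an intersection $\mathcal R^\tau$. Its angle is $\omega_\tau=\omega+O(\tau)$, and its coordinate $w_\tau$ tends to $w$ locally uniformly as $\tau\to0$.

## IV. Sufficient condition for the intersection

The main step joins right inverses defined on two overlapping strips.

**Lemma 3.** Let $\omega/2\le o<b\le\pi$ and $\lambda:=1-o/b$. Set $\Omega_1:=\{o/2-b<\operatorname{Im}w<o/2\}$ and $\Omega_2:=-\Omega_1$. Let $\mathcal F$ be an analytic matrix function on $\Omega_1\cup\Omega_2$ with $\|\mathcal F\|\le1$. Suppose that it has analytic right inverses $\mathcal G_i$ on $\Omega_i$, bounded by $M_i\ge2$. Then it has an analytic right inverse on $\Omega_1\cup\Omega_2$ bounded by

$$
C(\log M_1M_2)^C\,M_2\,(M_1M_2^\lambda)^{1/(1-\lambda^2)}.
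$$

*Proof.* *Splitting.* Let $O:=\Omega_1\cap\Omega_2$. For small $\delta>0$, let $T_1$ and $T_2$ be the lowest and highest substrips of $O$ of width $\delta$. For $f$ bounded and analytic on $O$, and $0\le N\le1/\delta$, define

$$
f^\pm(w):=\pm\frac1{2\pi\mathrm j}\int\frac{e^{\mathrm jN(w-v)-(w-v)^2}}{v-w}f(v)\,dv .
$$

The integral runs from left to right along a horizontal line in $O$, below $w$ for $f^+$ and above $w$ for $f^-$. By Cauchy's theorem the choice of line is immaterial, $f^-$ is analytic on $\Omega_1$, and $f=f^-+f^+$ on $O$.

A line in $T_1$ at distance at least $\delta/4$ from $w$ gives the bound

$$
C\delta^{-1}e^{-N(\operatorname{Im}w+o/2)}\|f\|_{T_1}.
$$

Such a line exists for $f^+$ when $\operatorname{Im}w\ge(\delta-o)/2$, and for $f^-$ otherwise. Through $f^+=f-f^-$, the bound for $f^+$ extends to all of $O$. With $\Lambda:=C/\delta$, we obtain

$$
\begin{aligned}
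\|f^+\|_O&\le\Lambda\|f\|_{T_1},\qquad \|f^+\|_{T_2}\le\Lambda e^{-No}\|f\|_{T_1},\\
\|f^-\|_{\Omega_1\setminus O}&\le\Lambda e^{N(b-o)}\|f\|_{T_1}.
\end{aligned} \tag{7}
$$

The reflection $w\mapsto-w$ gives a second splitting, with the indices 1 and 2 exchanged.

*Parameters.* Let $a_i:=\log(4\Lambda M_i)$, and let $p,q$ solve

$$
q=a_1+\lambda p,\qquad p=a_2+\lambda q. \tag{8}
$$

Use $N=p/b$ in the first splitting and $N=q/b$ in the second. Both values are at most $\max_i a_i/o$. Hence $N\le1/\delta$ if we take $1/\delta$ to be a sufficiently large constant times $\log M_1M_2$.

*Iteration.* The function $\Pi_i:=I-\mathcal G_i\mathcal F$ projects onto $\ker\mathcal F$, and $\|\Pi_i\|\le2M_i$. Start from $f_0:=\mathcal G_2$ on $O$. At step $k$, use splitting $i$, where $i=1$ for even $k$ and $i=2$ for odd $k$, and set

$$
u_k:=\Pi_if_k^-\ \text{ on }\Omega_i,\qquad f_{k+1}:=\Pi_if_k^+\ \text{ on }O.
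$$

We have $\Pi_1\mathcal G_2=\mathcal G_2-\mathcal G_1$, and $\mathcal Ff_k=0$ for $k\ge1$. Thus, on $O$,

$$
\mathcal G_2-\mathcal G_1=u_0+f_1,\qquad f_k=u_k+f_{k+1}\quad(k\ge1). \tag{9}
$$

Let $s_k:=\|f_k\|_{T_i}$. By (7) and (8), $s_{k+1}\le\frac12e^{q-p}s_k$ for even $k$, and $s_{k+1}\le\frac12e^{p-q}s_k$ for odd $k$. Hence $s_k\le2^{-k}M_2$ for even $k$, and $s_k\le2^{-k}M_2e^{q-p}$ for odd $k$.

Again by (7) and (8), both $\|f_{k+1}\|_O$ and $\|u_k\|_{\Omega_i\setminus O}$ are at most $e^qs_k$ for even $k$ and $e^ps_k$ for odd $k$. In either case they are at most $2^{-k}M_2e^q$. Then (9) gives $\|u_k\|_{\Omega_i}\le C2^{-k}M_2e^q$.

By (9), the functions

$$
\mathcal G_1+\sum_{k\text{ even}}u_k\ \text{ on }\Omega_1,\qquad
\mathcal G_2-\sum_{k\text{ odd}}u_k\ \text{ on }\Omega_2
$$

agree on $O$. Together they form a right inverse bounded by $CM_2e^q$, where $q=(a_1+\lambda a_2)/(1-\lambda^2)$. ∎

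Applying Fact 2 to each region would give two different inner products. The next lemma, proved in the appendix, obtains a single one at a logarithmic cost.

**Lemma 4.** For small $\tau>0$, suppose that a response on $\mathbb C\setminus\overline{\mathcal R^\tau}$ is bounded by $M$. Then $\mathsf L_1(\sigma)$ and $\mathsf L_2(\sigma)$ have a common solution for all $\sigma\le1/(CM\log(1/\tau))$.

**Theorem 1.** Under Assumptions 1 and 2, there is a constant $C$, depending only on $\mathcal S_1,\mathcal S_2$, with the following property. Let $\mathsf L_1(\sigma_1)$ and $\mathsf L_2(\sigma_2)$ be separately feasible, with $0<\sigma_1\le\sigma_2\le1$. If $\mathcal C(\sigma)\ne\emptyset$ and

$$
\sigma\le\frac{\sigma_1^{\kappa_1}\sigma_2^{\kappa_2}}{C\,\big(\log(e/\sigma_1)\big)^C},
$$

then $\mathsf L_1(\sigma)$ and $\mathsf L_2(\sigma)$ have a common solution. The gain $K=YP^{-1}$ places the eigenvalues of $A+BK$ in $\mathcal R$ for all $(A,B)\in\mathcal C(\sigma)$.

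*Proof.* Let $L:=\log(e/\sigma_1)$ and $\tau:=c_0\sigma_1$, with $c_0>0$ a small constant. Since $\|R\|\le\sigma\le\sigma_1/2$, Lemma 1 gives responses $G_i$ bounded by $4/\sigma_i$ outside the regions shrunk by $\tau$. Set

$$
\mathcal F:=\frac{F}{C(z-z_*)},\qquad\mathcal G_i:=C(z-z_*)G_i,
$$

with $C$ chosen so that $\|\mathcal F\|\le1$ on $\hat{\mathbb C}\setminus\overline{\mathcal R^\tau}$.

Pass to the coordinate $w_\tau$, and withdraw the inner edge of each strip in (6) by $c_0/L$. This gives the strips of Lemma 3 with $b=\pi-c_0/L$ and $o=\omega_\tau-2c_0/L$.

If $\mathcal S_i$ is a disk, the maximum principle gives $\|\mathcal G_i\|\le C/\sigma_i$. If it is a halfplane, $w_\tau(\infty)$ lies on the edge just withdrawn. Since $|w_\tau(z)-w_\tau(\infty)|\le C/|z|$ for large $z$, we have $|z|\le CL$ on $\Omega_i$. In both cases we can take $M_i=CL/\sigma_i$.

Now $\lambda=1-\omega/\pi+O(1/L)$, so

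$$
\frac1{1-\lambda^2}=\kappa_1+O(1/L),\qquad 1+\frac{\lambda}{1-\lambda^2}=\kappa_2+O(1/L).
$$

These errors cost a constant factor, because $\log M_i=O(L)$. Dividing the right inverse from Lemma 3 by $C(z-z_*)$ gives a response outside $\overline{\mathcal R^\tau}$ bounded by $CL^C\sigma_1^{-\kappa_1}\sigma_2^{-\kappa_2}$. Lemma 4 and Fact 1 complete the proof. ∎

## V. Matching limitation for all LTI controllers

An LTI controller is a real system $\xi^\circ=A_c\xi+B_cx$, $u=C_c\xi+D_cx$ of any finite order, including zero. Let $\mathcal V\supset\mathcal R$ be the closed sector of aperture $\omega$ bounded by the two tangents at $z_0$.

**Theorem 2.** Let Assumption 2 hold. Fix $\nu\in(0,1]$, $\varepsilon>0$ and a compact convex set $\mathcal K\subset\mathcal V$, for instance $\overline{\mathcal R}$. For every sufficiently small $\sigma_1$, set

$$
\sigma_2:=\sigma_1^\nu,\qquad\sigma:=\sigma_1^{\kappa_1-\varepsilon}\sigma_2^{\kappa_2}.
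$$

There are data satisfying Assumption 1 such that:

1. $m=1$, $n=O(\log(1/\sigma_1))$ and $W=\beta I$, with $\beta>0$ independent of $\sigma_1$;
2. $\mathsf L_1(\sigma_1)$ and $\mathsf L_2(\sigma_2)$ are separately feasible;
3. for every LTI controller, some $(A,B)\in\mathcal C(\sigma)$ yields a closed-loop eigenvalue outside $\mathcal K$.

In the construction, an amplified disturbance enters an interior link of a chain. It can be absorbed toward one end at moderate cost outside $\mathcal S_1$, and toward the other end at moderate cost outside $\mathcal S_2$. A response analytic outside $\mathcal R$ must be very large at one of the ends.

*Proof.* Fix a small $\theta>0$ and put $a_i:=(1-\sqrt\theta)\log(1/\sigma_i)$. Write $X\lesssim Y$ if $X\le e^{C\theta a_1}Y$ for all small $\sigma_1$, with $C$ independent of $\theta$. This notation absorbs powers of $a_1$ and constants that depend on $\theta$ or $\mathcal K$.

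*Step 1: two rational functions.* Let $\varphi$ map $\hat{\mathbb C}\setminus\overline{\mathcal R}$ conformally onto the disk of radius $e$ about the origin, with $\varphi(\infty)=0$ and $\varphi(\bar z)=\overline{\varphi(z)}$. Consider the rectangle

$$
\mathcal B:=\Big\{|\operatorname{Re}w-x_0|\le\sqrt{(\kappa_1+\kappa_2)/\theta},\ \ |\operatorname{Im}w|\le h-\theta\Big\},
$$

identified with its preimage in the $z$-plane. As $x_0\to-\infty$, it shrinks to $z_0$. Near $z_0$, $\operatorname{Im}w$ differs by $o(1)$ from the angle between $z-z_0$ and the outward bisector of $\mathcal V$. We can therefore fix $x_0$ so that $\mathcal B$ is a compact subset of $\mathbb C\setminus\mathcal V$ on which $\log|\varphi|>1-\theta$.

The counterparts of $e^{-\mathrm jw}$ and $\varphi$ for $\mathcal R^\tau$ are analytic near $\hat{\mathbb C}\setminus\mathcal R$ and commute with conjugation. They converge on $\mathcal B$ as $\tau\to0$. Take $\tau$ small and apply Runge's theorem. With $s:=z-z_*$, we obtain real polynomials $t,\psi$ in $1/s$ such that $\psi(\infty)=0$ and

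$$
\begin{aligned}
-h-\theta\le\log|t|&\le\omega/2+\theta&&\text{outside }\mathcal S_1,\\
-\omega/2-\theta\le\log|t|&\le h+\theta&&\text{outside }\mathcal S_2,\\
\log|\psi|&\le1+\theta&&\text{outside }\mathcal R,\\
\big|\log|t|-\operatorname{Im}w\big|\le\theta,\quad\log|\psi|&\ge1-\theta&&\text{on }\mathcal B.
\end{aligned}
$$

Define $t_k:=e^{\omega/2+2\theta}t$ for $k\le0$ and $t_k:=e^{-\omega/2-2\theta}t$ for $k\ge1$. Up to errors of at most $4\theta$, the values of $\log|t_k|$ are as follows.

| Location | $k\le0$ | $k\ge1$ |
|---|---|---|
| outside $\mathcal S_1$ | in $[\omega-\pi,\omega]$ | $\le0$ |
| outside $\mathcal S_2$ | $\ge0$ | in $[-\omega,\pi-\omega]$ |
| top side of $\mathcal B$ | $\pi$ | $\pi-\omega$ |
| bottom side of $\mathcal B$ | $\omega-\pi$ | $-\pi$ |

*Step 2: the data.* Set

$$
n_i:=\Big\lceil\frac{a_i}\omega+\frac{a_i}{\pi-\omega}\Big\rceil\ \ (i=1,2),\qquad 
n_3:=\lfloor a_2\rfloor,\qquad 
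J:=\Big\lfloor\frac{\kappa_1(a_1-a_2)}\pi\Big\rfloor .
$$

Note that $\omega J\le a_1-a_2$. Let $\mathcal M(z)$ act on the variables $(v_{-n_1},\dots,v_{n_2},y_0,\dots,y_{n_3})$ through the rows

$$
\begin{aligned}
&y_0,\qquad y_k-\psi y_{k-1}\quad(1\le k\le n_3),\\
&v_k-t_kv_{k-1}-\mathbf 1_{k=-J}\,y_{n_3}\quad(-n_1<k\le n_2).
\end{aligned} \tag{10}
$$

It has one more column than rows. Write $\mathcal M=\sum_{l=0}^N\mathcal M_ls^{-l}$, where $N$ and the norms $\|\mathcal M_l\|$ are bounded independently of $\sigma_1$. Define a pencil $\tilde F=z\tilde X_0-\tilde X_1$ on block vectors $q=(q_0,\dots,q_N)$ by

$$
\tilde Fq:=\Big(s\sum_{l=0}^N\mathcal M_lq_l,\ \ sq_1-q_0,\ \dots,\ sq_N-q_{N-1}\Big). \tag{11}
$$

Append to $\tilde X_0$ the row that selects the entry $v_0$ of $q_0$, and call the resulting square matrix $\tilde W$.

The inverse of $\tilde W$ is bounded independently of $\sigma_1$. Indeed, $\tilde Wq$ determines $q_1,\dots,q_N$, $v_0$ and $\mathcal M(\infty)q_0$. Since $\psi(\infty)=0$, the entries $y_k$ are read off directly. The entries $v_k$ follow by recursion outward from $k=0$. Both recursions are contractive, because $|t_k(\infty)|\le e^{-\theta}$ for $k\ge1$ and $|t_k(\infty)|\ge e^\theta$ for $k\le0$.

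Take $W:=\beta I$ and $X_1:=\beta\tilde X_1\tilde W^{-1}$, with $\beta$ small enough for Assumption 1. Then $F=\beta\tilde F\tilde W^{-1}$, and claim 1 holds.

*Step 3: each region alone.* Consider a unit right-hand side in row $l$ of the second line of (10). With $y=0$, there are two solutions, whose unlisted entries are zero:

$$
\text{upward: }v_k=t_{l+1}\cdots t_k\ \ (k\ge l),\qquad
\text{downward: }v_k=-\frac1{t_{k+1}\cdots t_l}\ \ (k<l).
$$

Outside $\mathcal S_1$, use the upward solution if $l\ge-a_1/\omega$, and the downward one otherwise. By the table, their sizes are respectively

$$
\lesssim e^{\omega\max(-l,0)}\le e^{a_1}\qquad\text{and}\qquad\lesssim e^{(\pi-\omega)(l+n_1)}\lesssim e^{a_1}.
$$

Outside $\mathcal S_2$, use the downward solution if $l\le a_2/\omega$, and the upward one otherwise. Their sizes are respectively

$$
\lesssim e^{\omega\max(l,0)}\le e^{a_2}\qquad\text{and}\qquad\lesssim e^{(\pi-\omega)(n_2-l)}\lesssim e^{a_2}.
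$$

A unit right-hand side in the first line of (10) gives $|y|\lesssim e^{a_2}$. Take $v$ to be $y_{n_3}$ times the solution chosen for $l=-J$. That solution has size $\lesssim e^{\omega J}\le e^{a_1-a_2}$ outside $\mathcal S_1$, and $\lesssim1$ outside $\mathcal S_2$. Thus $\mathcal M$ has a rational right inverse of norm $\lesssim e^{a_i}$ outside $\mathcal S_i$.

To solve $\tilde Fq=d$, eliminate $q_1,\dots,q_N$ in (11). This leaves $s\mathcal Mq_0=\mathcal N(z)d$, with $\mathcal N$ a polynomial in $1/s$ bounded outside $\mathcal R$ independently of $\sigma_1$. Hence there is a rational response of norm $\lesssim e^{a_i}$ outside $\mathcal S_i$.

If $C\theta<\nu\sqrt\theta$, this norm is below $1/(2\sigma_i)$ for small $\sigma_1$. Lemma 2 gives claim 2.

*Step 4: both regions.* Suppose that an LTI controller places all eigenvalues in $\mathcal K$ throughout $\mathcal C(\sigma)$. For the system $[A\ B]=X_1/\beta$, let $G$ be the closed-loop transfer matrix from $d$ to $(x,u)/\beta$. It is a response outside $\mathcal K$.

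For real $|\delta|\le\sigma$, the system $(X_1+\delta e_le_k^\top)/\beta$ also belongs to $\mathcal C(\sigma)$. This perturbation multiplies the closed-loop characteristic polynomial by $1-\delta G_{kl}$. Each $\sigma G_{kl}$ therefore omits the values $\pm1$ on $\hat{\mathbb C}\setminus\mathcal K$ and vanishes at infinity. By Montel's theorem, all such analytic functions are uniformly bounded on $\mathcal B$. So $\|G\|_{\mathcal B}\lesssim1/\sigma$.

Take the column of $\beta\tilde W^{-1}G$ corresponding to the row $y_0$ in the first block of (11). Its block $q_0=(v,y)$ has size $\lesssim1/\sigma$ on $\mathcal B$. By (10) and (11), $y_{n_3}=\psi^{n_3}/s$, and $v_k=t_kv_{k-1}$ for $k\ne-J$. The functions

$$
f_+:=\frac{v_{-J}}{y_{n_3}},\qquad f_-:=\frac{t_{-J}\,v_{-J-1}}{y_{n_3}}
$$

are analytic near $\mathcal B$. They satisfy $f_+-f_-=1$ and $|f_\pm|\lesssim1/\sigma$ on $\mathcal B$.

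Express $f_+$ through $v_{n_2}$ and $f_-$ through $v_{-n_1}$. The table and the bound $1/|y_{n_3}|\lesssim e^{-a_2}$ give

$$
\begin{aligned}
|f_+|&\lesssim\sigma^{-1}e^{-[a_2+\pi J+(\pi-\omega)n_2]}&&\text{on the top side},\\
|f_-|&\lesssim\sigma^{-1}e^{-[a_2+(\pi-\omega)(n_1-J)]}&&\text{on the bottom side}.
\end{aligned}
$$

We have $(\pi-\omega)n_i=\pi a_i/\omega+O(1)$ and $(2\pi-\omega)J=\pi(a_1-a_2)/\omega+O(1)$. Hence both brackets equal $\Sigma+O(1)$, where $\Sigma:=\kappa_1a_1+\kappa_2a_2$.

Let $g(w):=e^{-\theta a_1(w-x_0)^2}$. Then $|g|\lesssim1$ on $\mathcal B$, and $|g|\lesssim e^{-\Sigma}$ on its vertical sides. The integral of $g=gf_+-gf_-$ along the horizontal midline of $\mathcal B$ is of order $(\theta a_1)^{-1/2}$. Move the path for $gf_+$ to the upper half of $\partial\mathcal B$, and the path for $gf_-$ to the lower half. This gives $1\lesssim\sigma^{-1}e^{-\Sigma}$, so

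$$
\sigma\le\sigma_1^{-C\theta}\big(\sigma_1^{\kappa_1}\sigma_2^{\kappa_2}\big)^{1-\sqrt\theta}.
$$

If $\theta$ was chosen with $C\theta+(\kappa_1+\kappa_2)\sqrt\theta<\varepsilon$, this contradicts the definition of $\sigma$. ∎

**Remark 1.** In continuous time, these data can come from one open-loop experiment. Choose a controllable $(A_\star,B_\star)$ in the ball $\mathcal C(\sigma)$, and a continuous disturbance interpolating the columns of $X_1-A_\star X_0-B_\star U_0$. By controllability, some continuous input takes the values $U_0$ at the sampling times and steers the state through the columns of $X_0$. No bound is imposed on the input between samples.

In discrete time, the data come from $T$ one-step experiments. We do not claim that (1) is sharp for a single discrete-time trajectory, although Theorem 1 applies to it.

## VI. Exponents for common specifications

The next table evaluates (1). The first two rows use the continuous-time parameters of [1], and the second is the pair of disks used there as an inner approximation. These are worst-case exponents, and a particular data set may tolerate more noise.

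| Regions | $\omega$ | $\kappa_1$ | $\kappa_2$ | $1+\pi/\omega$ |
|---|---|---|---|---|
| $\operatorname{Re}z<-0.3$ and $\lvert z\rvert<2$ | $81.4^\circ$ | 1.429 | 1.783 | 3.212 |
| $\lvert z+1.4992\rvert<0.7851$ and $\lvert z\rvert<2$ | $139.0^\circ$ | 1.055 | 1.240 | 2.295 |
| orthogonal boundaries | $90^\circ$ | $4/3$ | $5/3$ | 3 |

Both exponents exceed 1 for every $\omega$. Even the product $\sigma_1\sigma_2$ therefore overestimates the worst-case joint tolerance.

The freedom to choose $\mathcal K$ extends the limitation to damping constraints.

**Example 1.** A damping ratio above $\cos\vartheta$, with $0<\vartheta<\pi/2$, corresponds to the cone $|\arg(-z)|<\vartheta$. This cone contains the disk $\mathcal S_1$ with center $-\rho/\cos\vartheta$ and radius $\rho\tan\vartheta$. The disk touches the edges of the cone on $|z|=\rho$, where it crosses $\mathcal S_2=\{|z|<\rho\}$ at a right angle.

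Apply Theorem 2 with $\nu=1$, taking for $\mathcal K$ the closed cone truncated at radius $\rho$. On the resulting data, the damping bound and the frequency bound can each be enforced by a static gain at noise level $\sigma_1$. No LTI controller enforces both at level $\sigma_1^{3-\varepsilon}$.

## Appendix: proof of Lemma 4

For $G$ analytic near infinity and a polynomial $p\in\mathbb C^n[z]$, let $\Gamma_Gp:=\frac1{2\pi\mathrm j}\oint Gp\,dz$ over a large circle. Say that $G$ has *gain* $\mu$ if some semi-inner product on $\mathbb C^n[z]$ satisfies

$$
\Phi_i(zp+d,p)\le\mu^2|d|^2-|\Gamma_Gp|^2\qquad\forall p,\ \forall d\in\mathbb C^n,\ i=1,2. \tag{12}
$$

For $\zeta\in\mathcal R$, put $\delta_i:=\operatorname{dist}(\zeta,\partial\mathcal S_i)$ and $\varrho:=\max(\delta_1,\delta_2)/40$. Let $D_\zeta$ be the open disk with center $\zeta$ and radius $\varrho$.

*Step 1: a local piece.* Suppose that $G$ is analytic outside a compact subset of $\mathcal T:=\mathcal R\cap D_\zeta$, vanishes at infinity, and is bounded by $M$ outside $\mathcal T$. We claim that it has gain $30M$. By symmetry, assume $\delta_1\le\delta_2=40\varrho$.

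First let $G$ be rational, with minimal realization $(\mathsf A,\mathsf B,\mathsf C)$. Put

$$
\Psi:=\frac{\mathsf A-\zeta I}{8\varrho},\qquad G^{(k)}:=\mathsf C(zI-\mathsf A)^{-1}\Psi^k\mathsf B.
$$

The spectral radius of $\Psi$ is below $1/8$. The function $G^{(k+1)}$ equals $(z-\zeta)G^{(k)}/(8\varrho)$ minus its value at infinity. The maximum principle thus gives $\|G^{(k)}\|\le4^{-k}M$ outside $\mathcal T$.

Choose $\tilde{\mathsf B}$ with $\tilde{\mathsf B}\tilde{\mathsf B}^*=\sum_{k\ge0}4^k\Psi^k\mathsf B\mathsf B^*\Psi^{*k}$. Fact 2 applies to $(\mathsf A,\tilde{\mathsf B},\mathsf C)$ with $i=1$ and $\mu=2M$, and gives a norm $|\cdot|_0$. Each $\Psi^k\mathsf Bd$ equals $\tilde{\mathsf B}d_k$ for some $|d_k|\le2^{-k}|d|$. Sum (3) over the pairs $(\Psi^kf,d_k)$. In the norm $|f|^2:=\sum_k|\Psi^kf|_0^2$, we get

$$
\Phi_1(\mathsf Af+\mathsf Bd,f)\le6M^2|d|^2-|\mathsf Cf|^2,\qquad\|\mathsf A-\zeta I\|\le8\varrho. \tag{13}
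$$

Direct expansion gives, for both types of region,

$$
-2\delta_i|f|^2-2|g||f|\le\Phi_i(\zeta f+g,f)\le-\delta_i|f|^2+2|g||f|+|g|^2/\delta_i. \tag{14}
$$

With $d=0$, (13) and (14) imply $|\mathsf Cf|^2\le96\varrho|f|^2$.

Next take $z$ with $|z-\zeta|=80\varrho$ and $\operatorname{dist}(z,\mathcal S_1)\ge40\varrho$, so that $\phi_1(z)\ge80\varrho$. For $f=(zI-\mathsf A)^{-1}\mathsf Bd$, (13) gives $80\varrho|f|^2\le6M^2|d|^2$ and $|\mathsf Bd|\le88\varrho|f|$. Hence $\|\mathsf B\|^2\le600\varrho M^2$.

For arbitrary $f,d$, put $g=(\mathsf A-\zeta I)f+\mathsf Bd$. By (14),

$$
\Phi_2(\mathsf Af+\mathsf Bd,f)\le-20\varrho|f|^2+\frac{3|g|^2}{40\varrho}\le-10\varrho|f|^2+90M^2|d|^2 .
$$

After multiplying the inner product by 10, (3) holds for both indices with $\mu=30M$. Pulling it back along $\sum_kp_kz^k\mapsto\sum_k\mathsf A^k\mathsf Bp_k$ gives (12).

For general $G$, Runge's theorem gives rational approximants, uniform outside $\mathcal T$, that have their poles in $\mathcal T$ and vanish at infinity. By the bounds on $\mathsf A$ and $\mathsf B$, the resulting semi-inner products stay bounded on each polynomial. A diagonal subsequence converges, and its limit satisfies (12). This proves the claim.

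*Step 2: decomposition.* Let $G$ be the response in Lemma 4, extended by zero to $E:=\overline{\mathcal R^\tau}$. Since the boundaries cross transversally, $\varrho(\zeta)$ is comparable to the distance from $\zeta$ to the nearer corner. On $E$ this distance is at least $\tau$.

Cover each dyadic range of this distance by a bounded number of the disks $D_\zeta$ with halved radii. We obtain $\ell\le C\log(1/\tau)$ disks $D_{\zeta_k}$ with bounded overlap. They carry smooth, compactly supported functions $0\le\chi_k\le1$, with $|\nabla\chi_k|\le C/\varrho(\zeta_k)$, whose sum is 1 near $E$. Vitushkin's operator gives

$$
G_k(z):=\chi_k(z)G(z)-\frac1\pi\int_{\mathbb C}\frac{G(v)\,\bar\partial\chi_k(v)}{z-v}\,d\mathrm{Area}(v).
$$

Each $G_k$ vanishes at infinity and is bounded by $CM$. As distributions, $\bar\partial G_k=\chi_k\bar\partial G$. Hence $G_k$ is analytic outside $E\cap\operatorname{supp}\chi_k$, and Liouville's theorem gives $G=\sum_kG_k$ outside $E$.

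By Step 1, each $G_k$ has gain $CM$. Add their semi-inner products and multiply the sum by $\ell$. Since $|\Gamma_Gp|^2\le\ell\sum_k|\Gamma_{G_k}p|^2$, the function $G$ has gain $C\ell M$.

*Step 3: conclusion.* On $\mathbb C^n[z]$, define $\mathsf Ap:=zp$, $\mathsf Bd:=d$ and $\mathsf C:=\Gamma_G$. One region is a disk, and its inequality (12) shows that these operators are bounded for the seminorm. They therefore extend to the Hilbert completion modulo null vectors. The identities $FG=I$ and $G(\infty)=0$ give (5), and Lemma 2 applies with $\mu=C\ell M$. ∎

## References

[1] A. Bisoffi, C. De Persis and P. Tesi. Learning controllers for performance through LMI regions. arXiv:2110.10777, 2021.

[2] M. Chilali and P. Gahinet. $H_\infty$ design with pole placement constraints: an LMI approach. *IEEE Trans. Autom. Control*, 41(3), 1996.

[3] M. Chilali, P. Gahinet and P. Apkarian. Robust pole placement in LMI regions. *IEEE Trans. Autom. Control*, 44(12), 1999.

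[4] S. Mukherjee and R. R. Hossain. Data-driven pole placement in LMI regions with robustness constraints. arXiv:2111.06590, 2021.

[5] A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. J. Pappas. Learning to control linear systems can be hard. In *Proc. Conf. Learning Theory*, 2022.

[6] X. Zeng, Z. Liu, Z. Du, N. Ozay and M. Sznaier. On the hardness of learning to stabilize linear systems. In *Proc. IEEE Conf. Decision and Control*, 2023.

[7] H. J. van Waarde, J. Eising, H. L. Trentelman and M. K. Camlibel. Data informativity: a new perspective on data-driven analysis and control. *IEEE Trans. Autom. Control*, 65(11), 2020.

[8] Y.-S. Wang, N. Matni and J. C. Doyle. A system-level approach to controller synthesis. *IEEE Trans. Autom. Control*, 64(10), 2019.

[9] T. W. Gamelin. Localization of the corona problem. *Pacific J. Math.*, 34, 1970.

[10] S. Treil. Lower bounds in the matrix corona theorem and the codimension one conjecture. *Geom. Funct. Anal.*, 14, 2004.

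[11] T. W. Gamelin. *Uniform Algebras*. Prentice-Hall, 1969.

[12] P. P. Khargonekar and A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Trans. Autom. Control*, 30(10), 1985.

[13] P. Gahinet and P. Apkarian. A linear matrix inequality approach to $H_\infty$ control. *Int. J. Robust Nonlinear Control*, 4(4), 1994.

[14] P. P. Khargonekar, I. R. Petersen and M. A. Rotea. $H_\infty$-optimal control with state-feedback. *IEEE Trans. Autom. Control*, 33(8), 1988.
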